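# Stepsize Variation and the Stability of Gradient Descent with Nonconvex Proximal Average

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with proximal average (GD-PAN) handles a sum of nonconvex regularizers by averaging their proximal steps. It descends on a surrogate objective that depends on the stepsize, and we determine how much this stepsize may vary. Let the loss have an $L_\ell$-Lipschitz gradient, and let the regularizers be Lipschitz differences of convex functions. Let the stepsizes $\eta_t\le 1/L_\ell$ be fixed in advance, with none exceeding $\kappa$ times an earlier one or $\kappa$ times the next one. For every such schedule, the worst-case increase of the objective in $T$ iterations is of order

$$\sum_{t<T}\big(|\eta_t-\eta_{t+2}|+L_\ell\,\eta_t|\eta_t-\eta_{t+1}|\big),$$

up to an additive term of order $\eta_0$. The constants depend only on $\kappa$ and the regularizers' Lipschitz constant. The lower bound needs just two regularizers in the plane. Consequently, the iterates are bounded on all coercive problems of this class if and only if the series converges. For stepsizes bounded away from zero and $L_\ell>0$, this means bounded variation. For $\eta_t=\pi_t/(t+1)$ with periodic $\pi_t$, it means that the period is at most two.

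## Introduction

Structured learning problems often combine a smooth loss with several simple penalties:

$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x)\equiv \ell(\mathbf x)+\sum_{k=1}^K w_k r_k(\mathbf x). \tag{1}$$

The proximal step of the sum can be hard even when that of each $r_k$ has a closed form. The proximal average (Bauschke et al. 2008) avoids this difficulty by averaging the individual steps. Yu (2013) analyzed the resulting method for convex penalties, and Zhong and Kwok (2014) extended it to nonconvex ones under the name GD-PAN; see also (Yu et al. 2015). With a constant stepsize $\eta$, GD-PAN decreases a surrogate that lies within $O(\eta)$ of $f$.

The stepsize thus controls both the speed of the method and the function being minimized, so there is good reason to vary it. Decreasing parameters have been analyzed for the convex proximal average (Shen et al. 2017) and for weakly convex smoothing (Böhm and Wright 2021). Zhong and Kwok allow increases as well, through a line search on one fixed surrogate that is harder to evaluate than $f$. Without such a test, the standard argument charges for every change of surrogate and requires stepsizes of bounded variation.

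However, this charge might be an artifact of the proof. If $K=1$, or if all functions are convex, every bounded schedule with $\eta_t\le 1/L_\ell$ keeps the iterates bounded on coercive problems. To our knowledge, no necessary condition was known for nonconvex proximal averaging.

In this paper, we give matching upper and lower bounds for each individual schedule, under a regularity condition that covers fixed ranges and polynomial decay. They show that bounded variation is necessary when $L_\ell>0$ and the stepsizes stay away from zero. They also show that it can be weakened when the loss is affine or the stepsizes are square summable. In those cases only the differences $\eta_t-\eta_{t+2}$ matter. Alternating between two stepsizes is then harmless, while cycling through three can send the iterates to infinity.

## Problem Formulation

Fix $L_\ell\ge0$ and $L>0$. A *problem* is an instance of (1), in any dimension, with the following properties.

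**(A1)** The gradient of $\ell$ is $L_\ell$-Lipschitz continuous.

**(A2)** The weights $w_k$ are positive and sum to one. Each $r_k$ is an $L_k$-Lipschitz difference of convex functions, and $\sum_k w_kL_k^2\le L^2$.

**(A3)** $f(\mathbf x)\to\infty$ as $\|\mathbf x\|\to\infty$.

These assumptions follow (Zhong and Kwok 2014), except that those authors use the particular decomposition $r_k=\Omega_1\circ\omega_k-\Omega_2\circ\omega_k$ with convex $\Omega_1,\Omega_2,\omega_k$. Our upper bounds use no decomposition. The example below has their form. The instances in Theorem 2 satisfy (A2) and have explicit proximal steps, but we do not claim that they have this form.

A *schedule* is a sequence $\eta_0,\eta_1,\dots>0$ with $\gamma_t\equiv\eta_tL_\ell\le1$. A *run* of GD-PAN is any sequence satisfying

$$\mathbf u_t=\mathbf x_t-\eta_t\nabla\ell(\mathbf x_t),\qquad
\mathbf p_k^t\in\arg\min_{\mathbf p}\Big\{r_k(\mathbf p)+\frac{\|\mathbf p-\mathbf u_t\|^2}{2\eta_t}\Big\},\qquad
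\mathbf x_{t+1}=\sum_k w_k\mathbf p_k^t. \tag{2}$$

A schedule is *stable* if every run on every problem is bounded.

### Example Regularizers

Instability can occur even when $f$ itself is convex. Fix an integer $N\ge1$, and let $\delta=1/(6N+4)$ and $\phi(x)=\operatorname{dist}(|x|,6\mathbb Z)-|x|$. On $\mathbb R$, take

$$\ell=0,\qquad r_1(x)=\delta|x|+\phi(x),\qquad r_2(x)=\delta|x|-2\phi(x),\qquad (w_1,w_2)=(\tfrac23,\tfrac13).$$

Then $f(x)=\delta|x|$. Both regularizers are $5$-Lipschitz piecewise linear functions of $|x|$. Use the stepsizes $\eta_t=6N+3-2(t\bmod 3)$ and start from $x_0=18N+1$. We claim that $x_t=x_0+2t$ for all $t$.

The regularizers are even, so at $x_t>0$ both proximal steps can be restricted to $x\ge0$. There,

$$r_1(x)=(\delta-1)x+\operatorname{dist}(x,6\mathbb Z),\qquad r_2(x)=(\delta+2)x+2\operatorname{dist}(x,6\mathbb Z+3)-6.$$

Extend these formulas to $\mathbb R$ and complete the square. Since $\eta_t\ge3$, the first proximal step rounds $x_t+\eta_t-\delta\eta_t$ to the nearest point of $6\mathbb Z$. The second rounds $x_t-2\eta_t-\delta\eta_t$ to the nearest point of $6\mathbb Z+3$.

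By induction, $x_t+\eta_t\equiv4$ and $x_t-2\eta_t\equiv1\pmod 6$. Also $0<\delta\eta_t<1$. Hence the two proximal points are $x_t+\eta_t+2$ and $x_t-2\eta_t+2$. Both are positive, and their weighted average is $x_t+2$.

Replacing $r_k$ by $\tau r_k(\cdot/\tau)$ multiplies the iterates and stepsizes by $\tau$, and preserves $f$ and the Lipschitz constants. So GD-PAN can diverge on a multiple of $|x|$ with three stepsizes that are arbitrarily small and whose ratios are arbitrarily close to one.

## Proposed Bounds

We begin with what the standard argument gives. It is the variable-stepsize version of Propositions 2 and 3 in (Zhong and Kwok 2014), and serves as a baseline.

**Proposition 1** *For every schedule, problem and run, and every $T\ge1$,*

$$f(\mathbf x_T)+\sum_{t<T}\frac{1-\gamma_t}{2\eta_t}\|\mathbf x_{t+1}-\mathbf x_t\|^2\le f(\mathbf x_0)+\frac{L^2}{2}\Big(\eta_0+\sum_{t=1}^{T-1}(\eta_t-\eta_{t-1})_+\Big).$$

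The sharp bounds hold for the following class of schedules.

**Definition 1 (Regular schedule)** *A schedule is $\kappa$-regular, for $\kappa\ge1$, if $\eta_s\le\kappa\eta_t$ whenever $s\ge t-1$.*

Every schedule in an interval $[\eta_{\min},\eta_{\max}]$ with $\eta_{\min}>0$ is regular for some $\kappa$. So is every schedule with $\eta_t=\Theta(t^{-a})$, $a>0$. Throughout, $c_0$ and $C$ denote positive constants that depend only on $\kappa$, and $C$ may change from line to line. For $1\le T\le\infty$, define

$$\Gamma_T=\sum_{t<T}|\eta_t-\eta_{t+2}|+L_\ell\sum_{t<T}\eta_t|\eta_t-\eta_{t+1}|. \tag{3}$$

The first theorem replaces the total variation in Proposition 1 by $\Gamma_T$.

**Theorem 1** *For every $\kappa$-regular schedule, problem and run, and every finite $T$,*

$$f(\mathbf x_T)-f(\mathbf x_0)\le CL^2(\eta_0+\Gamma_T).$$

Next, we show that this cannot be improved for any regular schedule.

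**Theorem 2** *For every $\kappa$-regular schedule and every finite $T$, there are a problem with $d=K=2$ and a starting point such that the first $T$ iterations have unique proximal points and*

$$f(\mathbf x_T)-f(\mathbf x_0)\ge L^2(c_0\Gamma_T-C\eta_0).$$

*If $\Gamma_\infty=\infty$, a single problem and starting point serve for all $T$. If $L_\ell=0$, the loss is zero.*

The additive term $L^2\eta_0$ has the order of the approximation error of the surrogate. Together, the two theorems characterize stability.

**Corollary 1** *A regular schedule is stable if and only if $\Gamma_\infty<\infty$. If it is unstable, some run has $f(\mathbf x_t)\to\infty$. In particular:*

1. *If $L_\ell>0$ and $\inf_t\eta_t>0$, stability is equivalent to $\sum_t|\eta_t-\eta_{t+1}|<\infty$.*
2. *If $L_\ell=0$ or $\sum_t\eta_t^2<\infty$, stability is equivalent to $\sum_t|\eta_t-\eta_{t+2}|<\infty$.*
3. *A schedule $\eta_t=\pi_t/(t+1)$ with positive periodic $\pi_t$ is stable if and only if $\pi_{t+2}=\pi_t$ for all $t$.*

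All schedules in item 3 satisfy $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, so these familiar conditions do not suffice. Conversely, the nonconstant patterns of period two are stable although Proposition 1 gives no finite bound for them as $T\to\infty$.

### Discussion

The instability needs both averaging and nonconvexity. For $K=1$, update (2) is a proximal gradient step and never increases $f$. If $\ell$ and all $r_k$ are convex, it is a proximal gradient step on a convex surrogate (Yu 2013). The usual inequality (Beck and Teboulle 2009, Lemma 2.3) then gives, for a minimizer $\mathbf x^*$ of $f$,

$$\|\mathbf x_{t+1}-\mathbf x^*\|^2\le\|\mathbf x_t-\mathbf x^*\|^2-2\eta_t\big(f(\mathbf x_{t+1})-f(\mathbf x^*)-\eta_tL^2/2\big).$$

Under a bounded schedule, each iterate therefore lies in a fixed sublevel set or is no farther from $\mathbf x^*$ than its predecessor.

Theorem 2 concerns schedules fixed in advance, and the instance depends on the schedule. It does not apply to the line search of Zhong and Kwok, which tests a fixed surrogate. It does show why a test of this kind is useful. Every stepsize in our instances passes the usual backtracking test on the loss alone, because $\eta_t\le1/L_\ell$.

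Summable parameter changes are a familiar sufficient condition for convex splitting methods (He, Yang, and Wang 2000; Lorenz and Tran-Dinh 2019; Atenas et al. 2025). Kume and Yamada (2026) combine a nonmonotone line search with a separate smoothing parameter, whereas in GD-PAN one parameter plays both roles. Tao (2026) gives a variable-smoothing method with a monotone schedule whose iterates have a circle of stationary cluster points. The failure shown here is different: the objective grows without bound, and the schedule alone decides whether this can happen.

To prove Theorem 2, we first choose a trajectory and then fit functions to it, as in performance estimation (Drori and Teboulle 2014; Taylor, Hendrickx, and Glineur 2017). The fit is a minimum of cones, as in (McShane 1934). The mechanism resembles a flashing ratchet (Reimann 2002), in which switching between potentials moves a particle uphill.

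## Proofs

Write $\Delta_t=\eta_t-\eta_{t+1}$ and $S_t=\eta_t+\eta_{t+1}$.

### Upper Bounds

For a run, set $\mathbf p_k^{-1}=\mathbf x_0$ and define

$$A_t=\ell(\mathbf x_{t+1})+\sum_kw_kr_k(\mathbf p_k^t),\qquad V_t=\sum_kw_k\|\mathbf p_k^t-\mathbf x_{t+1}\|^2,\qquad D_t=\|\mathbf x_{t+1}-\mathbf x_t\|^2.$$

Thus $A_{-1}=f(\mathbf x_0)$ and $V_{-1}=0$. We have $\|\mathbf p_k^t-\mathbf u_t\|\le\eta_tL_k$, since otherwise a small move toward $\mathbf u_t$ would improve $\mathbf p_k^t$. Hence, for $t\ge0$,

$$V_t\le\eta_t^2L^2,\qquad |f(\mathbf x_{t+1})-A_t|\le L\sqrt{V_t}\le\eta_tL^2. \tag{4}$$

Compare $\mathbf p_k^t$ with $\mathbf p_k^s$ in the proximal problem at time $t$, and average over $k$. Use the identity $\sum_kw_k\|\mathbf p_k^s-\mathbf u_t\|^2=V_s+\|\mathbf x_{s+1}-\mathbf u_t\|^2$ and the bound

$$|\ell(\mathbf y)-\ell(\mathbf x_t)-\langle\nabla\ell(\mathbf x_t),\mathbf y-\mathbf x_t\rangle|\le\tfrac{L_\ell}2\|\mathbf y-\mathbf x_t\|^2.$$

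This gives, for $t\ge0$ and $s\ge-1$,

$$2\eta_t(A_t-A_s)+V_t-V_s+(1-\gamma_t)D_t\le(1+\gamma_t)\|\mathbf x_{s+1}-\mathbf x_t\|^2. \tag{5}$$

**Proof of Proposition 1.** The surrogate of Zhong and Kwok is

$$\hat f_\eta(\mathbf x)=\ell(\mathbf x)+\min\Big\{\sum_kw_k\Big[r_k(\mathbf z_k)+\frac{\|\mathbf z_k-\mathbf x\|^2}{2\eta}\Big]:\ \sum_kw_k\mathbf z_k=\mathbf x\Big\}.$$

Set $\hat f_0=f$. Deriving (5) with the optimal $\mathbf z_k$ for $\hat f_{\eta_t}(\mathbf x_t)$ in place of $\mathbf p_k^s$ yields

$$\hat f_{\eta_t}(\mathbf x_{t+1})+\frac{1-\gamma_t}{2\eta_t}D_t\le\hat f_{\eta_t}(\mathbf x_t).$$

For $0\le\eta'<\eta$, take the optimal $\mathbf z_k$ for $\hat f_\eta(\mathbf x)$, and contract them toward $\mathbf x$ by the factor $\eta'/\eta$. With $V=\sum_kw_k\|\mathbf z_k-\mathbf x\|^2$, we get

$$0\le\hat f_{\eta'}(\mathbf x)-\hat f_\eta(\mathbf x)\le(\eta-\eta')\Big(\frac{L\sqrt V}{\eta}-\frac{V}{2\eta^2}\Big)\le\frac{(\eta-\eta')L^2}{2}.$$

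Sum over $t$, and note that $\eta_{T-1}+\sum_{t=1}^{T-1}(\eta_{t-1}-\eta_t)_+=\eta_0+\sum_{t=1}^{T-1}(\eta_t-\eta_{t-1})_+$. ∎

**Proof of Theorem 1.** The improvement comes from comparing each proximal point with those of the two preceding iterations. Let $a_t=A_t-A_{t-1}$ and $v_t=V_t-V_{t-1}$. By (4) and regularity, $|v_t|\le\kappa^2L^2\eta_t^2$. Taking $s=t-1$ in (5) shows that

$$\epsilon_t\equiv-2\eta_ta_t-v_t-(1-\gamma_t)D_t\ge0. \tag{6}$$

Inequality (5) for the pair $(t+1,t-1)$ reads

$$2\eta_{t+1}a_t+v_t\le\epsilon_{t+1}+(1+\gamma_{t+1})D_t.$$

Multiply it by $1-\gamma_t$ and eliminate $(1-\gamma_t)D_t$ using (6). Since $\eta_{t+1}\gamma_t=\eta_t\gamma_{t+1}$,

$$2S_ta_t+(2-L_\ell\Delta_t)v_t\le(1-\gamma_t)\epsilon_{t+1}-(1+\gamma_{t+1})\epsilon_t\le\epsilon_{t+1}-\epsilon_t. \tag{7}$$

We next truncate $\epsilon_t$. From (6), $2\eta_ta_t\le|v_t|-\epsilon_t$. As $1\le S_t/\eta_t\le1+\kappa$ and $|L_\ell\Delta_t|\le1$, the left side of (7) is also at most

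$$(\kappa+4)|v_t|-\epsilon_t\le(\kappa+4)\kappa^4L^2\eta_{t+1}^2-\epsilon_t.$$

It is therefore at most $\tilde\epsilon_{t+1}-\tilde\epsilon_t$, where $\tilde\epsilon_t=\min\{\epsilon_t,(\kappa+4)\kappa^4L^2\eta_t^2\}$.

For $t\ge-1$, put $W_t=\tilde\epsilon_{t+1}/2-V_t$. Then $|W_t|\le CL^2\eta_{t+1}^2$, and for $t\ge0$,

$$a_t\le\frac{W_t-W_{t-1}}{S_t}+\frac{\kappa^2L^2}{2}L_\ell\,\eta_t|\Delta_t|.$$

Sum by parts over $0\le t<T$. The two boundary terms are at most $CL^2\eta_0$. The interior terms satisfy

$$\Big|W_t\Big(\frac1{S_t}-\frac1{S_{t+1}}\Big)\Big|=\frac{|W_t|\,|\eta_t-\eta_{t+2}|}{S_tS_{t+1}}\le CL^2|\eta_t-\eta_{t+2}|.$$

Thus $A_{T-1}-f(\mathbf x_0)\le CL^2(\eta_0+\Gamma_T)$, and (4) completes the proof. ∎

### Construction of the Trajectory

The iterates will move along a horizontal line, with the two proximal points placed symmetrically above and below it. Their spread is large just before the stepsize falls and small just before it rises. This raises the surrogate by essentially the amount that the motion lowers it. A smaller modulation, following the sign of $\eta_t-\eta_{t+2}$, then produces a net gain.

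Let $h_i=\sup_{s\ge i}\eta_s$ and $g_i=h_i-h_{i+1}\ge0$. Regularity gives $h_i\le\kappa\min\{\eta_i,\eta_{i+1}\}$. If $g_i>0$, then $\eta_i=h_i$. Hence $\eta_ig_i=h_ig_i$ and $g_i\le|\Delta_i|\le h_i$. Put

$$\lambda_i=h_i|\Delta_i|,\qquad \chi_i=h_{i+1}|\Delta_i|+h_ig_i,$$

so that $\Delta_i^2\le\lambda_i\le\chi_i\le2\lambda_i$. For $n<t$ we have $h_n|\eta_n-\eta_t|\le\chi_n+h_{n+1}|\eta_{n+1}-\eta_t|$. By induction,

$$h_n|\eta_n-\eta_t|\le\sum_{n\le i<t}\chi_i. \tag{8}$$

Next, define

$$q_i=\frac{\Delta_i}{S_i},\qquad Q_i=q_i+q_{i+1}=\frac{2\eta_{i+1}(\eta_i-\eta_{i+2})}{S_iS_{i+1}},\qquad \theta_i=h_{i+1}\operatorname{sign}Q_i,\qquad G_i=h_{i+1}|Q_i|,$$

with $\theta_{-1}=G_{-1}=0$. Let $\beta=48\kappa^2$ and $B=\beta^2+3$, and set

$$\begin{aligned}
\alpha_i&=(\theta_{i-1}+\theta_i)q_i, &\qquad \rho_i&=\tfrac14(G_{i-1}+G_i)+2^{-i}h_i,\\
\nu_i&=Bh_{i+1}\operatorname{sign}\Delta_i+\theta_i, &\qquad \mu_i&=\alpha_i-Bg_i-\rho_i.
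\end{aligned}$$

Here $\nu_i$ will determine the spread, and $\mu_i$ the gain in iteration $i$. Since $|q_i|<1$,

$$|\alpha_i|\le2\lambda_i/\eta_i\le2\kappa|\Delta_i|,\qquad 0<\rho_i\le2h_i,\qquad |\nu_i|\le(B+1)h_{i+1}.$$

The squared length of step $i$ will be

$$D_i=\nu_i\Delta_i-\eta_i\mu_i=B\chi_i+\eta_i\rho_i+(\theta_i\Delta_i-\eta_i\alpha_i). \tag{9}$$

The last bracket has absolute value at most $3\lambda_i$. Therefore

$$D_i\ge B\chi_i-3\lambda_i,\qquad 0<\beta^2\lambda_i+\eta_i\rho_i\le D_i\le Ch_i^2. \tag{10}$$

Finally, let $d_i=\sqrt{D_i}$, $y_t=\sum_{i<t}d_i$ and $m_t=\sum_{i<t}\mu_i$.

**Lemma 1** *For an interval $I$ of at least two indices, let $\Sigma_I=\sum_{i<j;\ i,j\in I}d_id_j$. Then*

$$|\Delta_i|\le d_i/\beta,\qquad |\mu_i|\le\tfrac32\beta d_i,\qquad \sum_{i\in I}\lambda_i\le\frac{\Sigma_I}{8\kappa}.$$

*Moreover, for every $T\ge1$,*

$$m_T\ge\frac1{(1+\kappa)^2}\sum_{i<T}|\eta_i-\eta_{i+2}|-(B+3)h_0. \tag{11}$$

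**Proof.** The first bound follows from (10). Also $\rho_i^2\le2\kappa\eta_i\rho_i\le2\kappa D_i$. Hence

$$|\mu_i|\le(B+2\kappa)|\Delta_i|+\rho_i\le\Big(\beta+\frac{3+2\kappa}{\beta}+\sqrt{2\kappa}\Big)d_i\le\tfrac32\beta d_i.$$

For the third bound, let $\{j,j'\}=\{i,i+1\}$ in either order. We have $\lambda_j\ge\eta_jh_{i+1}|q_j|$ and $\rho_j\ge G_i/4$. Both $\eta_j$ and $h_{i+1}$ are at least $h_i/\kappa$, and $\lambda_{j'}\le2h_i^2|q_{j'}|$. So (10) gives

$$D_j\ge\tfrac14\eta_jh_{i+1}(|q_j|+|Q_i|)\ge\frac{h_i^2|q_{j'}|}{4\kappa^2}\ge\frac{\lambda_{j'}}{8\kappa^2}.$$

Together with $D_{j'}\ge\beta^2\lambda_{j'}$, this yields $d_id_{i+1}\ge\beta\lambda_{j'}/(3\kappa)=16\kappa\lambda_{j'}$. Averaging over the two orders gives $d_id_{i+1}\ge8\kappa(\lambda_i+\lambda_{i+1})$. Now sum over the adjacent pairs in $I$.

For (11), observe that

$$\sum_{i<T}\alpha_i=\sum_{i<T}G_i-\theta_{T-1}q_T,\qquad \sum_{i<T}\rho_i\le\tfrac12\sum_{i<T}G_i+2h_0,\qquad \sum_{i<T}g_i\le h_0.$$

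Thus $m_T\ge\frac12\sum_{i<T}G_i-(B+3)h_0$. The formula for $Q_i$ and regularity give $G_i\ge2|\eta_i-\eta_{i+2}|/(1+\kappa)^2$. ∎

The next lemma will ensure that no proximal step prefers a point intended for another iteration.

**Lemma 2** *For $t\ge0$ and $n\ge1$, let*

$$E(t,n)=\eta_t(m_n-m_t)+\nu_{n-1}(\eta_n-\eta_t)+(y_n-y_t)^2.$$

*Then $E(t,n)\ge0$ for $n\le t$, and $E(t,t+1)=0$. For $n\ge t+2$, we have $E(t,n)\ge\frac14\sum_{t<i<n}d_{i-1}d_i$.*

**Proof.** For $n=t$, all three terms vanish. For $n=t+1$, the claim is (9).

If $t=n+1$, then (9) gives $E(t,n)=S_n[(\nu_{n-1}+\nu_n)q_n-\mu_n]$. This is nonnegative, because

$$(\nu_{n-1}+\nu_n)q_n\ge\alpha_n-Bg_n|q_n|\ge\mu_n.$$

If $t\ge n+2$, let $I=\{n,\dots,t-1\}$. For $i\in I$ we have $\eta_t\mu_i\le h_i|\alpha_i|\le2\kappa\lambda_i$. By (8) and (10),

$$|\nu_{n-1}(\eta_n-\eta_t)|\le(B+1)\sum_{i\in I}\chi_i\le\sum_{i\in I}(D_i+5\lambda_i).$$

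Since $(y_n-y_t)^2=\sum_{i\in I}D_i+2\Sigma_I$, Lemma 1 gives

$$E(t,n)\ge2\Sigma_I-(5+2\kappa)\sum_{i\in I}\lambda_i\ge0.$$

If $n\ge t+2$, let $I=\{t,\dots,n-1\}$ and write

$$\eta_t(m_n-m_t)=\sum_{i\in I}\eta_i\mu_i+\sum_{i\in I}(\eta_t-\eta_i)\mu_i.$$

By (9), $\eta_i\mu_i\ge(B-1)h_{i+1}|\Delta_i|-D_i$. By Lemma 1, the second sum has absolute value at most $\sum_{j<i;\ i,j\in I}|\Delta_j||\mu_i|\le\frac32\Sigma_I$. Since $h_n\le h_{i+1}$ on $I$,

$$|\nu_{n-1}(\eta_n-\eta_t)|\le(B+1)\sum_{i\in I}h_{i+1}|\Delta_i|.$$

Combining these estimates gives

$$E(t,n)\ge2\Sigma_I-\tfrac32\Sigma_I-2\sum_{i\in I}\lambda_i\ge\tfrac14\Sigma_I.\qquad∎$$

### Construction of the Problem

**Proof of Theorem 2.** Let $b=2(B+1)\kappa^2$, so that $|\eta_{s+1}\nu_s|\le b\eta_s^2/2$. Define $z_s>0$ by

$$z_s^2=\eta_{s+1}\nu_s+b\eta_s^2\in\big[\tfrac b2\eta_s^2,\ \tfrac{3b}2\eta_s^2\big].$$

The intended iterates are $\mathbf x_t=(y_t,0)$, and the intended proximal points of $r_1$ are $\mathbf c_s=(y_{s+1},z_s)$. To break ties, let

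$$\xi_i=\min\Big\{2^{-i}h_0,\ \frac{d_{i-1}d_i}{10h_0}\Big\},\qquad \Xi_s=\sum_{1\le i\le s}\xi_i\le h_0.$$

Assign to $\mathbf c_s$ the value

$$H_s=\tfrac12(m_{s+1}-\nu_s)-b\eta_s-\Xi_s.$$

*Comparing the points.* Put $J(t,s)=H_s+\|\mathbf x_t-\mathbf c_s\|^2/(2\eta_t)$. Direct expansion, with $E(t,t+1)=0$, gives

$$J(t,t)=\tfrac12(m_t-b\eta_t)-\Xi_t, \tag{12}$$

$$2\eta_t\big(J(t,s)-J(t,t)\big)=E(t,s+1)+b(\eta_s-\eta_t)^2+2\eta_t(\Xi_t-\Xi_s).$$

For $s<t$, the right side is positive by Lemma 2. For $s>t$, it is at least $(\frac14-\frac15)\sum_{t<i\le s}d_{i-1}d_i>0$. Thus

$$J(t,s)>J(t,t)\qquad\text{for all }s\ne t. \tag{13}$$

Let $R=\|\mathbf x_t-\mathbf c_s\|$. Lemma 1 gives $|m_t-m_{s+1}|\le CR$. Also $|\nu_s|+b\eta_s\le Cz_s\le CR$. For $s>t$, the bound $d_i\le Ch_0$ gives $\Xi_s-\Xi_t\le C\sum_{t<i\le s}d_i\le CR$, and for $s\le t$ this difference is nonpositive. Hence there is a constant $L_0$, depending only on $\kappa$, such that for all $s,t$,

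$$J(t,t)-H_s\le\tfrac12L_0\|\mathbf x_t-\mathbf c_s\|,\qquad \|\mathbf x_t-\mathbf c_t\|\le L_0\eta_t. \tag{14}$$

The second inequality uses $D_t+z_t^2\le C\eta_t^2$.

*The regularizers.* Let $\mathcal S=\{0,\dots,T\}$, or let $\mathcal S$ contain all $s\ge0$ if $\Gamma_\infty=\infty$. Define

$$F(\mathbf x)=\min_{s\in\mathcal S}\{H_s+L_0\|\mathbf x-\mathbf c_s\|\},\qquad r_1(y,z)=F(y,z),\qquad r_2(y,z)=F(y,-z),$$

with $w_1=w_2=\frac12$.

If $\Gamma_\infty=\infty$, then $\sum_i|\Delta_i|=\infty$, so $y_s\to\infty$ by Lemma 1. Moreover, $H_s\ge-Ch_0$ by (11). In both cases, therefore, $F$ is $L_0$-Lipschitz and is locally a minimum of finitely many convex functions. Such a minimum is a difference of convex functions. A function on $\mathbb R^2$ that is locally such a difference is globally one (Hartman 1959).

Fix $t\in\mathcal S$ and consider one cone, again with $R=\|\mathbf x_t-\mathbf c_s\|$. We minimize

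$$H_s+L_0\|\mathbf x-\mathbf c_s\|+\|\mathbf x-\mathbf x_t\|^2/(2\eta_t)$$

over $\mathbf x$. If $R\le L_0\eta_t$, the minimum is $J(t,s)$ and is attained only at $\mathbf c_s$. Otherwise the minimum is

$$H_s+L_0R-\tfrac12L_0^2\eta_t>H_s+\tfrac12L_0R\ge J(t,t).$$

By (13) and (14), $\mathbf c_t$ is therefore the unique proximal point of $F$ at $\mathbf x_t$, and the optimal value is $J(t,t)$. In particular, $F(\mathbf x_t)\ge J(t,t)$. By symmetry, the unique proximal point of $r_2$ is $(y_{t+1},-z_t)$. The two points average to $\mathbf x_{t+1}$.

*The loss.* Let $Y=(-\infty,0]\cup\{y_s:s\in\mathcal S\}$ and

$$\ell(y,z)=L_\ell\int_{-\infty}^y\operatorname{dist}(\zeta,Y)\,d\zeta.$$

This loss is nonnegative and satisfies (A1). Its gradient vanishes at $\mathbf x_t$ for every $t\in\mathcal S$, so the intended trajectory is a run of (2). Along the run,

$$\ell(\mathbf x_{t+1})-\ell(\mathbf x_t)=\tfrac14L_\ell D_t\ge\tfrac14L_\ell\,\eta_t|\Delta_t|\qquad(t+1\in\mathcal S).$$

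We also have $F(\mathbf x_0)\le H_0+L_0^2\eta_0\le Ch_0$, and $f=\ell+F$ on the horizontal axis. Combining these facts with (11) and (12) gives

$$f(\mathbf x_T)-f(\mathbf x_0)\ge\frac1{2(1+\kappa)^2}\sum_{t<T}|\eta_t-\eta_{t+2}|+\frac{L_\ell}{4}\sum_{t<T}\eta_t|\Delta_t|-C\eta_0. \tag{15}$$

*Coercivity.* For finite $\mathcal S$, (A3) is immediate. For infinite $\mathcal S$, consider a sublevel set of $\ell+F$. For a point $\mathbf x$ in it, let $s$ attain the minimum defining $F(\mathbf x)$. Then $H_s$, $\ell(\mathbf x)$ and $\|\mathbf x-\mathbf c_s\|$ are bounded above, uniformly on the set.

If the first series in (3) diverges, then $H_s\to\infty$ by (11), so $s$ is bounded. If the second diverges, then $\ell(y,z)\to\infty$ as $y\to+\infty$. The first coordinate of $\mathbf x$ is then bounded above, and again $s$ is bounded. In either case the sublevel set is bounded. Thus $\ell+r_1$ and its mirror image $\ell+r_2$ are coercive, and so is their average $f$.

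*Scaling.* With $\tau=L/L_0$, replace each of $\ell,r_1,r_2$ by its rescaling $\varphi\mapsto\tau^2\varphi(\cdot/\tau)$. The stepsizes and $L_\ell$ are unchanged, the iterates are multiplied by $\tau$, and the regularizers become $L$-Lipschitz. Both sides of (15) are multiplied by $L^2/L_0^2$, which proves the theorem. ∎

**Proof of Corollary 1.** If $\Gamma_\infty<\infty$, Theorem 1 confines every run to a sublevel set of $f$, which is bounded by (A3). Otherwise Theorem 2 gives a run with $f(\mathbf x_t)\to\infty$.

Item 1 follows from $|\eta_t-\eta_{t+2}|\le|\Delta_t|+|\Delta_{t+1}|$ and $L_\ell\inf_s\eta_s\le L_\ell\eta_t\le1$. Item 2 follows from $\eta_t|\Delta_t|\le\kappa\eta_t^2$. The schedules in item 3 are regular and square summable, and they satisfy

$$|\eta_t-\eta_{t+2}|=\frac{|\pi_t-\pi_{t+2}|}{t+1}+O(t^{-2}).$$

So item 3 follows from item 2. ∎

## Conclusion

In this paper, we determined the worst-case ascent of GD-PAN for every regular predetermined schedule, up to constant factors and an additive term of the order of the surrogate's approximation error. This gives an exact criterion for bounded iterates on coercive problems with Lipschitz difference-of-convex regularizers. The criterion concerns boundedness and does not assert convergence.

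Two questions remain open. The second term of $\Gamma_T$ is attained with a nonconvex loss, and it may be smaller for convex losses. Our regularizers also oscillate, and we do not know how much ascent is possible for the capped-$\ell_1$ and log-sum penalties.

## References

Atenas, F.; Bauschke, H. H.; Dao, M. N.; and Tam, M. K. 2025. Relocated fixed-point iterations with applications to variable stepsize resolvent splitting. arXiv:2507.07428.

Bauschke, H. H.; Goebel, R.; Lucet, Y.; and Wang, X. 2008. The proximal average: basic theory. *SIAM Journal on Optimization* 19(2):766–785.

Beck, A., and Teboulle, M. 2009. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences* 2(1):183–202.

Böhm, A., and Wright, S. J. 2021. Variable smoothing for weakly convex composite functions. *Journal of Optimization Theory and Applications* 188:628–649.

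Drori, Y., and Teboulle, M. 2014. Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming* 145:451–482.

Hartman, P. 1959. On functions representable as a difference of convex functions. *Pacific Journal of Mathematics* 9(3):707–713.

He, B.; Yang, H.; and Wang, S. 2000. Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities. *Journal of Optimization Theory and Applications* 106:337–356.

Kume, K., and Yamada, I. 2026. Asymptotic analysis of gradient mapping-type stationarity measure for the sum of nonconvex nonsmooth functions and applications to proximal gradient-type algorithms. arXiv:2609.03950.

Lorenz, D. A., and Tran-Dinh, Q. 2019. Non-stationary Douglas–Rachford and alternating direction method of multipliers: adaptive step-sizes and convergence. *Computational Optimization and Applications* 74:67–92.

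McShane, E. J. 1934. Extension of range of functions. *Bulletin of the American Mathematical Society* 40:837–842.

Reimann, P. 2002. Brownian motors: noisy transport far from equilibrium. *Physics Reports* 361:57–265.

Shen, L.; Liu, W.; Huang, J.; Jiang, Y.-G.; and Ma, S. 2017. Adaptive proximal average approximation for composite convex minimization. In *Proceedings of the 31st AAAI Conference on Artificial Intelligence*.

Tao, M. 2026. Counterexamples to whole-sequence convergence of variable-smoothing full-splitting methods. arXiv:2608.20859.

Taylor, A. B.; Hendrickx, J. M.; and Glineur, F. 2017. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming* 161:307–345.

Yu, Y. 2013. Better approximation and faster algorithm using the proximal average. In *Advances in Neural Information Processing Systems 26*.

Yu, Y.; Zheng, X.; Marchetti-Bowick, M.; and Xing, E. P. 2015. Minimizing nonconvex non-separable functions. In *Proceedings of the 18th International Conference on Artificial Intelligence and Statistics*.

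Zhong, L. W., and Kwok, J. T. 2014. Gradient descent with proximal average for nonconvex and composite regularization. In *Proceedings of the 28th AAAI Conference on Artificial Intelligence*, 2206–2212.
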